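# Stochastic Kriging with Skewed Sample Estimates: Six Replications Cancel the Leading Bias of Sample Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard stochastic kriging predictor weights each design point by the reciprocal of its sample variance. Biased simulation estimates are usually also skewed, so these weights are correlated with the responses and create a second bias. We determine how the two biases combine on dense designs. With a budget of $N$ observations per design point, divided among $n$ replications, the usual bias $nB/N$ of median-unbiased sample quantiles becomes $(n-6)B/N$ for every smooth output distribution. Six replications therefore lower the squared bias from order $N^{-2}$ to order $N^{-4}$, which the predictor with known variances does not achieve for any fixed $n$. In two-level simulation, the same cancellation reverses the customary allocation between outer and inner samples.

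**Keywords:** Stochastic kriging; Quantile estimation; Edgeworth expansion; Nested simulation; Optimal budget allocation

## 1 Introduction

A metamodel lets an analyst explore a simulated system without running the simulation again. Stochastic kriging [Ankenman et al., 2010] builds one by smoothing noisy responses across design points. Smoothing averages out noise, but not an error shared by neighboring points. As the design becomes denser, such systematic errors come to determine the accuracy of prediction.

One systematic error is the finite-sample bias of estimators such as sample quantiles. Chen and Kim [2014] study how to divide a budget of $N$ observations per design point among $n$ replications in its presence. They show that one replication is best when the intrinsic variances are known. When the variances are estimated, they assume normal errors and prove that the effects of bias and of variance estimation add in the mean squared error. For quantiles and two simplified designs, this leads to the rule $n=O(1)$, with the best value of $n$ left open.

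However, the nonlinearity that biases an estimator also skews it, and a skewed sample has correlated mean and variance. The harm this does to inverse-variance weighting is well documented. Carroll and Cline [1988] prove that least squares weighted by sample variances is generally inconsistent under asymmetric errors. Newey and Smith [2004] find a related third-moment bias in the generalized method of moments, and Grafström et al. [2026] propose a correction for survey estimates. For stochastic kriging, Wang and Haaland [2019] bound parameter estimation error under normal noise. Closest to our setting, Chen and Kim [2016] allow general estimators of risk measures and their variances. Their expansion of the prediction error on a given design contains a cross moment of the two estimation errors. To our knowledge, none of this work asks whether the weighting bias can cancel the finite-sample bias.

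We show that it can, and that for quantiles the cancellation needs no knowledge of the output distribution. Suppose that an estimate from $m=N/n$ observations has bias $B/m$, variance $A/m$ and third cumulant $\kappa/m^2$ to leading order. On dense designs, the leading error of the predictor is
$$
\frac{nB}{N}\quad\text{with known variances},\qquad \frac{nB-\kappa/A}{N}\quad\text{with sample variances}\ (n\ge4).
$$
The asymptotically median-unbiased sample quantile has $\kappa/A=6B$. Hence **six is the unique best fixed number $n\ge 4$ of replications**, and the remaining bias is $O(N^{-2})$ (Proposition 4). On dense designs, this predictor beats the best known-variance predictor by an unbounded factor.

Section 2 reviews stochastic kriging. Section 3 derives the combined bias and applies it to quantiles and to two closed-form examples. Section 4 treats two-level simulation, and Section 5 concludes. All proofs are in the appendix.

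## 2 A Review on Stochastic Kriging

Let $Y$ be a fixed continuous response surface on a compact set $\mathcal X\subset\mathbb R^d$. At each of $k$ distinct design points $x_i$ we obtain $n$ i.i.d. estimates $\mathcal Y_j(x_i)$. Each uses $m$ observations, so $N=nm$. Different design points are simulated independently. Write $\bar{\mathcal Y}_i$ and $S_i^2$ for the sample mean and sample variance at $x_i$.

Let $\Sigma_M$ denote a continuous, strictly positive definite covariance function, and also its matrix on the design. Let $f$ be a nonempty vector of continuous trend functions whose design matrix $F$ has full column rank. Given intrinsic variances $v_i$, put $\Sigma=\Sigma_M+\operatorname{diag}(v_i)$. The stochastic kriging predictor is
$$
f(x)^\top\hat\beta+\Sigma_M(x,\cdot)^\top\Sigma^{-1}(\bar{\mathcal Y}-F\hat\beta),\qquad \hat\beta=(F^\top\Sigma^{-1}F)^{-1}F^\top\Sigma^{-1}\bar{\mathcal Y}.
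$$
We call it $\tilde Y$ when $v_i=\operatorname{Var}(\bar{\mathcal Y}_i)$, and $\hat Y$ when $v_i=S_i^2/n$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Sigma_M$. On $\mathcal G=\mathcal H+\operatorname{span}f$ define $|g|=\inf_\beta\|g-f^\top\beta\|_{\mathcal H}$. The predictor minimizes
$$
\sum_i(\bar{\mathcal Y}_i-g(x_i))^2/v_i+|g|^2
$$
over $\mathcal G$ [Kimeldorf and Wahba, 1971]. We assume that $\mathcal G$ is dense in $C(\mathcal X)$, as it is for Gaussian and Matérn correlations. The matrix
$$
R=N^{-1}\{\Sigma_M^{-1}-\Sigma_M^{-1}F(F^\top\Sigma_M^{-1}F)^{-1}F^\top\Sigma_M^{-1}\}
$$
satisfies $y^\top Ry=\min\{|g|^2/N:g(x_i)=y_i\text{ for all }i\}$.

We measure performance by $\operatorname{IMSE}(\hat Y)=\mathrm E\|\hat Y-Y\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2$ norm for a probability measure $\mu$ on $\mathcal X$. Put $\|g\|_k^2=k^{-1}\sum_i g(x_i)^2$.

Three quantities describe the design. The first two are the average leverage and the approximation error,
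$$
h=\frac1k\operatorname{Tr}(I+R)^{-1}\le 1,\qquad \Delta=\inf_{g\in\mathcal G}\Big\{\|Y-g\|_\infty^2+\frac{|g|^2}{kN}\Big\}.
$$
The third is the smallest $\Lambda\ge1$ such that
$$
\|g\|_\mu^2\le\Lambda\Big\{\|g\|_k^2+\frac{|g|^2}{kN}\Big\}\quad\text{for all }g\in\mathcal G. \tag{1}
$$
If $\mu$ is uniform on the design points, then $\Lambda=1$. The next lemma, which is of a standard type, covers prediction between them.

**Lemma 1** *Let $\mu$ be uniform on $\mathcal X=[0,1]^d$, let the design consist of the midpoints of a partition into $k$ equal cubes, and let the trend be constant. Suppose that, for an integer $s>d/2$, the Sobolev seminorm $|g|_{H^s}$ is bounded by a multiple of $|g|$. If $\bar h=(kN)^{d/(2s)}/k$ is small enough, then $\Lambda\le C$ and all diagonal entries of $(I+R)^{-1}$ are at most $C\bar h$. Here $C$ does not depend on $k$ or $N$.*

The Gaussian correlation satisfies the hypothesis for every $s$.

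## 3 Stochastic Kriging with Skewed Finite-Sample Estimates

### 3.1 The model modification

We replace exact normality by an Edgeworth expansion of the usual form [Hall, 1992]. Below, $\Phi$ and $\phi$ are the standard normal distribution function and density.

**Assumption 1** *For all $x$, the variable $Z=\sqrt{m/A(x)}\,\{\mathcal Y_j(x)-Y(x)\}$ has a density bounded by $C_0$, satisfies $\mathrm EZ^4\le C_0$, and obeys*
$$
\sup_z\left|\mathrm P(Z\le z)-\Phi(z)+\phi(z)\left\{\frac1{\sqrt m}\Big(\frac{B}{A^{1/2}}+\frac{\kappa\,(z^2-1)}{6A^{3/2}}\Big)+\frac{P(z)}m\right\}\right|\le\frac{C_0}{m^{3/2}}.
$$
*Here $P$ is an odd polynomial of degree at most five, which may depend on $x$ and $m$. Its coefficients and the functions $A$, $1/A$, $B$, $\kappa$ of $x$ are bounded by $C_0$.*

Define the *target* of a predictor by
$$
T(x_i)=\frac{\mathrm E[\bar{\mathcal Y}_i/v_i]}{\mathrm E[1/v_i]}.
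$$
For $\tilde Y$, the target is the mean of one replication. For $\hat Y$, it is finite when $n\ge4$, which we assume whenever $\hat Y$ appears.

### 3.2 Analysis of the modified metamodel

We first show that both predictors follow their targets. For $\tilde Y$ set $\psi(h)=h$. For $\hat Y$ set
$$
\psi(h)=\sqrt h\quad(n=4),\qquad \psi(h)=h\log(e/h)\quad(n=5),\qquad \psi(h)=h\quad(n\ge6).
$$

**Lemma 2** *Under Assumption 1, for every design, covariance function and $g\in\mathcal G$,*
$$
\mathrm E\|\hat Y-g\|_\mu^2\le C\Lambda\Big\{\|T-g\|_k^2+\frac{|g|^2}{kN}+\frac{\psi(h)}N\Big\},
$$
*where $C$ depends only on $n$ and $C_0$. The same holds for $\tilde Y$.*

The three forms of $\psi$ correspond to the rates that Carroll and Cline [1988] find for a fixed number of regression parameters.

As $N\to\infty$ with $n$ fixed, we call a sequence of designs *dense* if
$$
\Lambda=O(1),\qquad N\psi(h)\to0,\qquad N^2\Delta\to0. \tag{2}
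$$
These conditions make noise and approximation error negligible against a bias of order $1/N$. The grids of Lemma 1 are dense whenever $k$ grows fast enough. For the Gaussian correlation and $Y\in\mathcal G$, it suffices that
$$
k\ge N^{1+\eta}\text{ for some }\eta>0\qquad(k\ge N^{2+\eta}\text{ for }\hat Y\text{ with }n=4). \tag{3}
$$

In Propositions 1–3, Assumption 1 holds for all large $m$, with continuous functions $A$, $B$, $\kappa$ that do not depend on $m$.

#### 3.2.1 Intrinsic variances known

**Proposition 1** *For fixed $n\ge1$ and dense designs, $N^2\operatorname{IMSE}(\tilde Y)=n^2\|B\|_\mu^2+o(1)$.*

A single replication is best, in agreement with Chen and Kim [2014]. It leaves an IMSE of about $\|B\|_\mu^2/N^2$.

#### 3.2.2 Intrinsic variances unknown

**Lemma 3** *Under Assumption 1, the target of $\hat Y$ satisfies*
$$
T=Y+\frac{nB-\kappa/A}{N}+O(N^{-2})
$$
*for $n\ge5$. For $n=4$ the remainder is $O(N^{-2}\log N)$. For $n=6$, the target differs from the median of one replication by $O(N^{-2})$. The implied constants depend only on $n$ and $C_0$.*

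**Proposition 2** *For fixed $n\ge4$ and dense designs,*
$$
N^2\operatorname{IMSE}(\hat Y)=\|nB-\kappa/A\|_\mu^2+o(1).
$$

To see where the number six comes from, consider a right-skewed estimator. Samples with small variance tend to have small means, and they receive the largest weights. The target therefore lies below the mean, by $\kappa/(nAm)$. The median of a nearly normal distribution lies below the mean by $\kappa/(6Am)$ [Haldane, 1942]. These shifts agree when $n=6$.

Proposition 2 also shows that unbiased replications do not give an unbiased predictor. If $B=0$, the error $-\kappa/(AN)$ remains, whatever the value of $n$.

#### 3.2.3 Spatial parameters unknown

The conclusion persists when the spatial parameters are fitted, for example by maximum likelihood.

**Proposition 3** *Use the setting of Lemma 1 with (3) and the covariance $\tau^2\exp\{-\sum_l\theta_l(x_l-x_l')^2\}$. Let $(\tau^2,\theta)$ be chosen by any data-dependent rule from a fixed compact box in $(0,\infty)^{d+1}$. Suppose that $N^2\Delta\to0$ at the lower corner of the box. Then, for fixed $n\ge4$,*
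$$
N^2\|\hat Y-Y\|_\mu^2\to\|nB-\kappa/A\|_\mu^2\quad\text{in probability.}
$$

### 3.3 Quantile surfaces

Let $L(x)$ be a random loss with quantile function $Q(\cdot\,;x)$, and let $Y(x)=Q(p;x)$ for a fixed $p\in(0,1)$. Write $Q'$ and $Q''$ for its derivatives in the first argument at $p$.

**Assumption 2** *For all $x$, the loss $L(x)$ has a density bounded by $C_0$, and $\mathrm E|L(x)|^{1/C_0}\le C_0$. On $[p-1/C_0,\,p+1/C_0]\subset(0,1)$, the function $Q(\cdot\,;x)$ has four continuous derivatives, each bounded by $C_0$.*

Each replication draws $m$ i.i.d. losses and reports the order statistic of rank $pm+c$, with linear interpolation:
$$
\mathcal Y_j(x)=(1-\alpha)L_{\ell:m}+\alpha L_{\ell+1:m},\qquad \ell=\lfloor pm+c\rfloor,\quad\alpha=pm+c-\ell. \tag{4}
$$
Edgeworth expansions for order statistics are classical [Reiss, 1989]. We prove the uniform version that we need.

**Lemma 4** *Under Assumption 2, the estimator (4) satisfies Assumption 1 for all large $m$, with*
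$$
A=p(1-p)Q'^2,\qquad B=(c-p)Q'+\tfrac12p(1-p)Q'',\qquad \frac\kappa A=2(1-2p)Q'+3p(1-p)Q''.
$$
*The constant and the threshold for $m$ depend only on $p$, $c$ and $C_0$.*

We can now state the main result.

**Proposition 4** *Suppose that Assumption 2 holds.*

*(a) The coefficient $nB-\kappa/A$ vanishes for every loss distribution if and only if $n=6$ and $c=(1+p)/3$.*

*(b) Let $c=(1+p)/3$, and let $Q'$ and $Q''$ be continuous in $x$. For fixed $n\ge4$ and dense designs,*
$$
N^2\operatorname{IMSE}(\hat Y)=(n-6)^2\|B\|_\mu^2+o(1).
$$

*(c) Let $c=(1+p)/3$ and $n=6$. For all large $N$, every design and every covariance function,*
$$
\operatorname{IMSE}(\hat Y)\le C\Lambda\Big\{\frac1{N^4}+\frac hN+\Delta\Big\},
$$
*where $C$ depends only on $p$ and $C_0$. The exponent $4$ cannot be increased in general.*

The offset $c=(1+p)/3$ gives Definition 8 of Hyndman and Fan [1996], the approximately median-unbiased quantile. It coincides with the estimator $L_{\lceil pm\rceil:m}$ of Chen and Kim [2014] when, for example, $p=1/2$ and $m$ is odd, or $p=0.95$ and $m\equiv13\pmod{20}$.

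Suppose that $\mu$ is fixed and $\|B\|_\mu>0$. By part (b) and Proposition 1, five or seven replications with estimated variances match the best allocation with known variances. Six replications beat it by a factor tending to infinity.

**Remark 1** Condition (2) matters for this recommendation. In parametric regression with normal errors, weighting by sample variances multiplies the asymptotic variance by $(n-3)/(n-5)$ [Carroll and Cline, 1988], which is $3$ at $n=6$. When noise dominates bias, more replications can therefore be preferable.

### 3.4 Two closed-form examples

In both examples the losses are exponential with mean $\lambda(x)$, which is continuous and positive. Each estimator is a sum of independent exponential variables with comparable weights, so Assumption 1 follows from classical Edgeworth theory [Petrov, 1975].

#### 3.4.1 The expected loss

Let each replication average $m$ losses. Then $Y=\lambda$, $B=0$, $A=\lambda^2$ and $\kappa=2\lambda^3$. The mean $\bar{\mathcal Y}_i$ is gamma distributed with shape $N$ and is independent of $S_i/\bar{\mathcal Y}_i$. Thus, for every $n\ge4$,
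$$
T=\mathrm E[\bar{\mathcal Y}_i^{-1}]\big/\mathrm E[\bar{\mathcal Y}_i^{-2}]=\lambda(1-2/N).
$$
This is the formula of Lemma 3 with zero remainder.

#### 3.4.2 The conditional value-at-risk

Let each replication average the largest $r=(1-p)m$ losses, where $r$ is an integer. By the representation of exponential order statistics, this average has the law of $\lambda\sum_{i=1}^mE_i/\max(i,r)$, with $E_i$ i.i.d. standard exponential. Summing cumulants gives
$$
B=-\frac{\lambda p}{2(1-p)},\qquad A=\frac{\lambda^2(1+p)}{1-p},\qquad \kappa=\frac{\lambda^3\{3-(1-p)^2\}}{(1-p)^2}.
$$
Here the two biases reinforce each other. For $p$ near one, $nB-\kappa/A$ is approximately $(n+3)B$.

## 4 Extension to Two-Level Simulations

### 4.1 The extended model

Each replication now generates $n_{\rm out}$ scenarios and estimates the loss in each by averaging $n_{\rm in}$ inner runs. It then applies (4) with $m=n_{\rm out}$ and $c=(1+p)/3$. The budget per design point is $N=n\,n_{\rm out}n_{\rm in}$. The quantities $h$, $\Delta$ and $\Lambda$ are computed with $n\,n_{\rm out}$ in place of $N$.

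**Assumption 3** *For every $n_{\rm in}$, the estimated loss satisfies Assumption 2 with the same $C_0$, and its $p$-quantile is within $C_0/n_{\rm in}$ of $Y(x)$.*

Gordy and Juneja [2010] give conditions for an inner-level bias of this order.

### 4.2 Analysis of the extended model

**Proposition 5** *Suppose that Assumption 3 holds and $n_{\rm out}$ is large enough.*

*(a) If $n=6$, then*
$$
\operatorname{IMSE}(\hat Y)\le C\Lambda\{n_{\rm in}^{-2}+n_{\rm out}^{-4}+h/n_{\rm out}+\Delta\}.
$$

*(b) Let $p\ne1/2$, let $C_0$ be large enough, and use the setting of Lemma 1. Let $\mathcal R$ be the supremum of $\limsup_{k\to\infty}\operatorname{IMSE}$ over all problems satisfying Assumption 3. For $\hat Y$ with $n=6$,*
$$
\mathcal R\asymp n_{\rm in}^{-2}+n_{\rm out}^{-4}.
$$
*For $\hat Y$ with any other fixed $n\ge4$, and for $\tilde Y$ with any fixed $n$, we have $\mathcal R\asymp n_{\rm in}^{-2}+n_{\rm out}^{-2}$.*

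With six replications, the order-optimal allocation is therefore
$$
n_{\rm out}\asymp N^{1/3},\qquad n_{\rm in}\asymp N^{2/3},
$$
and it gives $\mathcal R\asymp N^{-4/3}$. The other choices give at best $\mathcal R\asymp N^{-1}$.

Gordy and Juneja [2010] and Chen and Kim [2014] obtain the opposite exponents, for a single estimate and for fixed designs respectively. In their settings, outer scenarios are needed to control variance. On a dense design, neighboring points supply that control, and six replications remove the leading outer-level bias.

## 5 Conclusions and Future Work

Estimating the intrinsic variances of skewed outputs adds a bias of the same order as the finite-sample bias. For median-unbiased sample quantiles, the two cancel to first order at exactly six replications. In our conditional value-at-risk example, they add.

Our comparisons concern the standard predictor with fixed $n\ge4$. They do not cover explicit corrections, such as extrapolation in the sample size combined with smoothed variances. For $n=2$ and $n=3$ the weights have infinite mean, and a different analysis is needed. Waiting-time averages in a queue started empty are also outside Assumption 1, because they have an atom at zero. Finally, a numerical study would be needed to locate the design sizes at which six replications become preferable in practice.

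## A Appendix: Proofs

Throughout, $\epsilon=m^{-1/2}$, and the constant $C$ may change from line to line. The Hermite polynomials are defined by $H_j\phi=(-1)^j\phi^{(j)}$.

### A.1 The target of the predictor

For $z\in\mathbb R^\nu$, let $\bar z$ be its average and let $SS=\sum_j(z_j-\bar z)^2$. Call a real function $q$ *admissible* if $\sup|q|\le C$ and $\int(1+z^2)|q(z)|\,dz\le C$. For admissible $q_1,\dots,q_\nu$,
$$
\int_{SS\le\eta^2}(1+\bar z^2)\prod_j|q_j(z_j)|\,dz\le C\min(1,\eta^{\nu-1}). \tag{5}
$$
Indeed, $SS\le\eta^2$ forces $|z_j-z_1|\le2\eta$ for all $j$. For $\eta\le1$, integrate first over $z_2,\dots,z_\nu$. For $\eta>1$, use the moment bound.

By (5), for $n\ge4$ the symmetric multilinear forms
$$
I_l(q_1,\dots,q_n)=\int\frac{\bar z^{\,l}}{SS}\prod_jq_j(z_j)\,dz,\qquad l=0,1,
$$
are bounded on admissible arguments. Write $I_l(q)$ when all arguments equal $q$. If $q$ is the density of $Z$, then
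$$
T=Y+\epsilon\sqrt A\,I_1(q)/I_0(q), \tag{6}
$$
and Jensen's inequality gives $I_0(q)\ge1/C$.

The next lemma lets us use an expansion of the distribution function despite the singularity of $1/SS$.

**Lemma 5** *Let $q_1,\dots,q_n$ be admissible, with $\sup_z|\int_{-\infty}^zq_1|\le\delta\le1/2$. Then $|I_l(q_1,\dots,q_n)|$ is at most $C\delta$ if $n\ge5$, and at most $C\delta\log(1/\delta)$ if $n=4$.*

**Proof:** Fix $z_2,\dots,z_n$, with average $\bar z'$ and centered sum of squares $SS'$. Put $t=z_1-\bar z'$. Then
$$
SS=SS'+\tfrac{n-1}nt^2,\qquad\bar z=\bar z'+t/n.
$$
As functions of $t$, both $1/SS$ and $t/SS$ vanish at infinity. Their total variations are $2/SS'$ and at most $C/\sqrt{SS'}$. Integration by parts bounds the absolute value of the integral over $z_1$ by
$$
C\delta(1+|\bar z'|)(1+1/SS').
$$
For $n\ge5$, apply (5) with $\nu=n-1$ to finish.

For $n=4$, the region $SS'>\delta^2$ contributes at most $C\delta\log(1/\delta)$ by (5). On the remaining region, admissibility of $q_1$ bounds the integral over $z_1$ directly by $C(1+|\bar z'|)/\sqrt{SS'}$. By (5), this contributes at most $C\delta$. ∎

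**Proof of Lemma 3:** Since $I_1(q)/I_0(q)$ is bounded, we may take $m$ large. Put $b=B/A^{1/2}$ and $\gamma=\kappa/A^{3/2}$. Let $\Psi$ be the approximation to the distribution function in Assumption 1. Then
$$
\Psi'=\phi\{1+\epsilon(bH_1+\gamma H_3/6)+\epsilon^2P_2\},
$$
where $P_2$ is even. Replace $q$ by $\Psi'$ in one argument of $I_l$ at a time. By Lemma 5, the total change is $O(\epsilon^3)$. When $n=4$, this and the subsequent remainders in $I_l$ carry an extra factor $\log m$.

Expand $I_l(\Psi')$ in powers of $\epsilon$. By the symmetry $z\mapsto-z$, only even powers occur in $I_0$, and only odd powers occur in $I_1$. Hence
$$
\frac{I_1(q)}{I_0(q)}=\epsilon\Big(b\rho_1+\frac\gamma6\rho_3\Big)+O(\epsilon^3),\qquad \rho_j=\frac{nI_1(H_j\phi,\phi,\dots,\phi)}{I_0(\phi)}. \tag{7}
$$

To compute $\rho_j$, take $n$ independent standard normal variables and add $t$ to the first. Its density becomes $\phi\sum_jt^jH_j/j!$. The sample mean has expectation $t/n$ and is independent of $SS$. Moreover, $SS$ is noncentral chi-square with $n-1$ degrees of freedom and noncentrality $u=t^2(n-1)/n$. If $\Pi$ is Poisson with mean $u/2$, then
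$$
(n-3)\,\mathrm E\frac1{SS}=\mathrm E\frac{n-3}{n-3+2\Pi}=1-\frac u{n-1}+\frac{u^2}{(n-1)(n+1)}+O(u^3).
$$
Since $I_0(\phi)=1/(n-3)$,
$$
\sum_j\rho_j\frac{t^j}{j!}=t-\frac{t^3}n+\frac{n-1}{n^2(n+1)}\,t^5+O(t^7). \tag{8}
$$
Thus $\rho_1=1$ and $\rho_3=-6/n$. Equations (6) and (7) now give the expansion of $T$.

Finally, for $z=O(\epsilon)$, Assumption 1 gives
$$
\mathrm P(Z\le z)=\tfrac12+\phi(0)\{z-\epsilon(b-\gamma/6)\}+O(\epsilon^3).
$$
Every median of $Z$ is therefore $\epsilon(b-\gamma/6)+O(\epsilon^3)$. This agrees with (7) when $n=6$. ∎

### A.2 The prediction error

**Proof of Lemma 1:** Let $K$ be a cubic block of grid cells with $r=\lceil\bar h^{-1/d}\rceil$ cells per side. Its side length $\delta\le 1$ is comparable to $(kN)^{-1/(2s)}$, and $r\ge s$ when $\bar h$ is small.

By the Bramble–Hilbert lemma and the Sobolev inequality [Brenner and Scott, 2008, Chapter 4], some polynomial of degree less than $s$ approximates $g$ uniformly on $K$ within $C\delta^{s-d/2}|g|_{H^s(K)}$. The supremum on $K$ of such a polynomial is at most $C$ times its root mean square over the design points in $K$. This $C$ is uniform in $r\ge s$, because after rescaling, the discrete norms converge to the $L^2$ norm on a finite-dimensional space. Consequently,
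$$
\sup_Kg^2\le Cr^{-d}\Big\{\sum_{x_i\in K}g(x_i)^2+\frac{|g|_{H^s(K)}^2}N\Big\}.
$$
Multiply by the volume $r^d/k$ and sum over a cover by blocks with overlap at most $2^d$. This gives $\Lambda\le C$.

Applied to minimum-seminorm interpolants, the same inequality gives $y_i^2\le C\bar h\,y^\top(I+R)y$ for all $y$. This is equivalent to the bound on the diagonal. ∎

**Proof of Lemma 2:** Put $W_i=1/(Nv_i)$ and $\xi_i=\sqrt N\{\bar{\mathcal Y}_i-T(x_i)\}$. For $\hat Y$, we have $W_i=(n-1)/\{A(x_i)SS\}$, where $SS$ is formed from $n$ copies of $Z$. The definition of $T$, the fourth-moment bound, (5) and (6) give
$$
\mathrm E[W_i\xi_i]=0,\qquad\mathrm EW_i^{-2}\le C,\qquad\mathrm E[1+\xi_i^2;\,W_i>w]\le C\min(1,w^{-(n-1)/2}).
$$
In particular, $\mathrm E[(1+W_i)(1+\xi_i^2)]\le C$. Integrating the tail bound also yields
$$
\mathrm E[W_i(1+\xi_i^2);\,W_i>1/h]+h\,\mathrm E[W_i^2\xi_i^2;\,W_i\le1/h]\le C\psi(h). \tag{9}
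$$
For $\tilde Y$, the $W_i$ are constants in $[1/C,C]$, so the moment bounds and (9) hold with $\psi(h)=h$. The rest of the proof applies to both predictors.

Let $e$, $r$ and $y$ be the vectors of values of $\sqrt N(\hat Y-g)$, $\sqrt N(T-g)$ and $\sqrt Ng$ on the design. Then $y^\top Ry\le|g|^2$. With $W=\operatorname{diag}(W_i)$, the normal equations are
$$
(W+R)e=W(r+\xi)-Ry. \tag{10}
$$
Define
$$
\mathcal E=e^\top(W+R)e,\qquad\mathcal E_0=e^\top(I+R)e,\qquad\Gamma=r^\top r+|g|^2+k\psi(h).
$$
By (10) and the Cauchy–Schwarz inequality, $\mathcal E\le\sum_iW_i(r_i+\xi_i)^2+|g|^2$. Hence $\mathrm E\mathcal E<\infty$.

*Step 1: the weighted error.* Put $\zeta_i=W_i\xi_i1\{W_i\le1/h\}$. Multiplying (10) by $e^\top$ and using the Cauchy–Schwarz inequality gives
$$
\mathcal E\le\sqrt{\mathcal EJ_1}+\sqrt{\mathcal E_0J_2}, \tag{11}
$$
where
$$
J_1=\sum_iW_i\big(r_i+\xi_i1\{W_i>1/h\}\big)^2+|g|^2,\qquad J_2=\zeta^\top(I+R)^{-1}\zeta.
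$$
By (9), $\mathrm EJ_1\le C\Gamma$. Since $\mathrm E[W_i\xi_i]=0$, (9) also gives $|\mathrm E\zeta_i|\le C\psi(h)$. Independence and $\psi\le1$ then imply
$$
\mathrm EJ_2\le kh\max_i\mathrm E\zeta_i^2+\sum_i(\mathrm E\zeta_i)^2\le C\Gamma.
$$

*Step 2: removing the weights.* Eliminate all coordinates except the $i$th from (10). The result is
$$
e_i=u_i+h_i(r_i+\xi_i),\qquad u_i=\frac{a_i}{b_i+W_i},\qquad h_i=\frac{W_i}{b_i+W_i}.
$$
Here $a_i$ and the Schur complement $b_i\ge0$ depend only on the data at the other points. Also, $h_i$ is the $i$th diagonal entry of $(W+R)^{-1}W$.

Let $\mathrm E_i$ denote expectation over the data at $x_i$. The ratio $(b_i+W_i)/(b_i+1)$ lies between $\min(W_i,1)$ and $\max(W_i,1)$. By the moment bounds, $W_i\in[1/C,C]$ with probability at least $1/2$. Therefore
$$
\mathrm E_iu_i^2\le\frac{Ca_i^2}{(b_i+1)^2}\le C\,\mathrm E_i[\min(W_i,1)u_i^2],\qquad \mathrm E_i[h_i\xi_i^2]\le\frac C{b_i+1}\le C\,\mathrm E_ih_i.
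$$
Substituting $u_i=e_i-h_i(r_i+\xi_i)$ and using $h_i\le1$, we obtain
$$
\mathrm E_ie_i^2\le C\{\mathrm E_i[W_ie_i^2]+r_i^2+\mathrm E_ih_i\}.
$$
The sum $\sum_ih_i=k-\operatorname{Tr}R(W+R)^{-1}$ is concave and increasing in $W$. Choose a constant $\bar w\ge\max(1,\max_i\mathrm EW_i)$. Jensen's inequality gives
$$
\mathrm E\sum_ih_i\le\operatorname{Tr}\bar w(\bar wI+R)^{-1}\le\bar wkh.
$$
Thus $\mathrm E\mathcal E_0\le C(\mathrm E\mathcal E+\Gamma)$. Taking expectations in (11) yields $\mathrm E\mathcal E\le C\sqrt{\Gamma(\mathrm E\mathcal E+\Gamma)}$. It follows that $\mathrm E\mathcal E+\mathrm E\mathcal E_0\le C\Gamma$.

*Step 3: prediction off the design.* The predictor has minimal seminorm among all interpolants of its fitted values. Hence
$$
|\hat Y|^2=(e+y)^\top R(e+y)\le2\mathcal E+2|g|^2.
$$
By (1), $kN\|\hat Y-g\|_\mu^2\le\Lambda(\mathcal E_0+4\mathcal E+6|g|^2)$. Take expectations and divide by $kN$. ∎

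**Proof of Propositions 1 and 2:** With $\Psi$ and $b$ as in Appendix A.1, we have $\int z\,d\Psi=\epsilon b$. Assumption 1 gives
$$
|\mathrm EZ-\epsilon b|\le C\int\min(\epsilon^3,z^{-4})\,dz=O(\epsilon^{9/4}).
$$
Together with Lemma 3, this shows that $T=Y+G/N+o(1/N)$ uniformly. Here $G=nB$ for $\tilde Y$, and $G=nB-\kappa/A$ for $\hat Y$.

Fix $\eta>0$ and choose $G_\eta\in\mathcal G$ with $\|G-G_\eta\|_\infty\le\eta$. By (2), there are $g_N\in\mathcal G$ with
$$
\|Y-g_N\|_\infty^2+|g_N|^2/(kN)=o(N^{-2}).
$$
Apply Lemma 2 to $g=g_N+G_\eta/N$. The predictor is within $(C\eta+o(1))/N$ of $g$ in root mean square, and $\|N(g-Y)-G\|_\infty\le\eta+o(1)$. Use the triangle inequality and let $\eta\downarrow0$. ∎

**Proof of Proposition 3:** Use the subscripts $-$ and $+$ for the lower and upper corners of the box. Comparison of the Gaussian spectral densities gives $C^{-1}|g|_+\le|g|\le C|g|_-$ throughout the box. In particular, $R\succeq R_+/C$.

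Put $M=(I+R_+)^{-1/2}$. By Lemma 1, the matrix
$$
M\{\operatorname{diag}(\min(W_i,1))+R_+\}M
$$
is a sum of independent positive semidefinite matrices of norm at most $C\bar h$, once its deterministic part is split into small pieces. The smallest eigenvalue $\lambda_0$ of its expectation is at least $1/C$.

For such a sum, the matrix Chernoff inequality [Tropp, 2012, Theorem 1.1] bounds the probability that the smallest eigenvalue falls below $\lambda_0/2$ by $k\exp\{-\lambda_0/(8C\bar h)\}$. By (3), this tends to zero when $s$ is large. Thus, with probability tending to one, $W+R\succeq(I+R_+)/C$ simultaneously for all parameter values.

Now form $h$, $\mathcal E_0$ and $J_2$ with $R_+$, and replace $|g|$ by $C|g|_-$ in $J_1$. Inequality (11) holds pathwise for the fitted parameters. On the event just described, $\mathcal E_0\le C\mathcal E$, and hence
$$
\mathcal E+\mathcal E_0\le C(J_1+J_2).
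$$
The right side does not involve the fitted parameters, and Step 1 bounds its expectation.

Apply Step 3, using (1) for $|\cdot|_+$. This gives the bound of Lemma 2, with $|g|_-$ in place of $|g|$, for the expectation restricted to this event. Repeat the preceding proof with $g_N,G_\eta\in\mathcal G_-$ and apply Markov's inequality. ∎

### A.3 Quantiles and two-level simulations

**Proof of Lemma 4:** Write $L_{\ell:m}=Q(U)$ and $L_{\ell+1:m}=Q(U')$, where $U$ and $U'$ are consecutive uniform order statistics. Then
$$
U'=U+(1-U)\epsilon^2D,
$$
where $D/m$ has the $\operatorname{Beta}(1,m-\ell)$ distribution and is independent of $U$. The variable $D$ has exponential tails, uniformly in $m$, and $\mathrm ED=(1-p)^{-1}+O(\epsilon^2)$. Put $\omega=\sqrt{p(1-p)}$ and $V=(U-p)/(\omega\epsilon)$.

*Step 1: the uniform order statistic.* Up to a constant, the log-density of $V$ is
$$
(\ell-1)\log(1+\omega\epsilon v/p)+(m-\ell)\log(1-\omega\epsilon v/(1-p)).
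$$
Its second derivative is at most $-\omega^2/2$, and its mode is $O(\epsilon)$. Hence $V$ has uniformly sub-Gaussian tails. Expanding, exponentiating and normalizing shows that, for $|v|\le2\log m$, the density is
$$
\phi(v)\Big\{1+\epsilon\Big(\frac{c-\alpha-p}\omega H_1(v)+\frac{1-2p}{3\omega}H_3(v)\Big)+\epsilon^2P_2(v)+O\big(\epsilon^3(1+|v|^9)\big)\Big\}. \tag{12}
$$
Here $P_2$ is even, has degree at most six and bounded coefficients, and satisfies $\int P_2\phi=0$. Integration gives a uniform expansion of the distribution function of $V$, of the form in Assumption 1.

*Step 2: the transformation.* Given $D$, we have $Z=\chi(V)$ for an increasing function $\chi$. For $|v|\le2\log m$ and $D\le\log^2m$, Taylor's theorem gives
$$
\chi(v)=v+\epsilon\chi_1(v)+\epsilon^2\chi_2(v)+O\big(\epsilon^3(1+v^4+D^2)\big),
$$
where
$$
\chi_1(v)=\frac{\omega Q''}{2Q'}v^2+\frac{\alpha(1-p)D}\omega
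$$
and $\chi_2$ is a combination of $v^3$ and $Dv$ with bounded coefficients. We have used $Q'\ge1/C_0$, which follows from the density bound.

For $|z|\le\log m$, monotonicity places the event $\{Z\le z\}$ between the events $\{V\le v_\pm\}$, where
$$
v_\pm=z-\epsilon\chi_1(z)+\epsilon^2(\chi_1\chi_1'-\chi_2)(z)\pm C\epsilon^3(1+z^4+D^2).
$$
Substitute $v_\pm$ into the expansion from Step 1 and expand about $z$. The remainder is $O(\epsilon^3(1+D^3))$, because the normal density absorbs powers of $z$. Since $\chi_1$ is even and $\chi_2$ is odd, the coefficient of $\epsilon^2$ is $\phi$ times an odd polynomial of degree at most five.

Now average over $D$. The event $D>\log^2m$ contributes $o(\epsilon^3)$. The coefficient of $-\epsilon\phi(z)$ becomes
$$
\frac{c-p}\omega+\frac{\omega Q''}{2Q'}+\Big(\frac{1-2p}{3\omega}+\frac{\omega Q''}{2Q'}\Big)(z^2-1).
$$
With $A^{1/2}=\omega Q'$, this identifies $B$ and $\kappa$ as stated. Monotonicity of the distribution function extends the expansion to $|z|>\log m$.

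*Step 3: the fourth moment.* If $U$ and $U'$ are within $1/C_0$ of $p$, then $|Z|\le C(|V|+D)$. The complementary event has probability exponentially small in $m$. Markov's inequality gives $|Q(u)|\le C\{u(1-u)\}^{-C_0}$, so $Q(U)$ and $Q(U')$ have bounded eighth moments for large $m$. The Cauchy–Schwarz inequality now yields $\mathrm EZ^4\le C$.

*Step 4: the density.* Let $F_L$ and $f_L$ be the distribution function and density of the loss. The density of (4) at $t$ is
$$
\frac{m!}{(\ell-1)!\,(m-\ell-1)!}\int_0^\infty F_L(t_1)^{\ell-1}\{1-F_L(t_2)\}^{m-\ell-1}f_L(t_1)f_L(t_2)\,dw,
$$
where $t_1=t-\alpha w$ and $t_2=t+(1-\alpha)w$.

If $\alpha\le1/2$, use $F_L(t_1)\le F_L(t)$ and $f_L(t_1)\le C_0$, and integrate the remaining factors exactly. The result is at most $2C_0$ times the density of $U$ at $F_L(t)$, which is $O(\sqrt m)$ by Step 1. The case $\alpha>1/2$ is symmetric, with $U'$ in place of $U$. Hence $Z$ has a bounded density. ∎

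**Proof of Proposition 4:** By Lemma 4,
$$
nB-\kappa/A=\{n(c-p)-2(1-2p)\}Q'+\tfrac12(n-6)p(1-p)Q''.
$$
Since $Q'>0$ and $Q''$ can be varied separately, (a) follows. If $c=(1+p)/3$, then $\kappa/A=6B$, and Proposition 2 gives (b). If also $n=6$, Lemma 3 gives $|T-Y|\le CN^{-2}$. Apply Lemma 2 and minimize over $g$ to obtain the bound in (c).

To prove sharpness, consider the quantile functions
$$
Q_0(u)=u,\qquad Q_1(u)=u+(u-p)^4/8,
$$
neither depending on $x$. They have the same $Y$ and $A$. Construct the standardized estimates $Z_0$ and $Z_1$ from the same uniform sample, and call their densities $q_0$ and $q_1$. Outside an event of probability $o(\epsilon^3)$,
$$
Z_1=Z_0+\epsilon^3\omega^3Z_0^4/8+O(\epsilon^4\log^5m).
$$
Given $D\le\log^2m$, the variable $Z_0$ is affine in $V$. By (12), its conditional density is $\phi+O(\epsilon\log^2m)$ on $|z|\le\frac32\log m$. Therefore, uniformly in $z$,
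$$
\mathrm P(Z_1\le z)-\mathrm P(Z_0\le z)=-\epsilon^3\omega^3z^4\phi(z)/8+o(\epsilon^3).
$$

Note that $-(z^4\phi)'=(H_5+6H_3+3H_1)\phi$. Write $I_1(q_1)-I_1(q_0)$ as a telescoping sum of six terms. By Lemma 5, in each term we may replace $q_1-q_0$ by $-\epsilon^3\omega^3(z^4\phi)'/8$, and then every other argument by $\phi$, at a total cost of $o(\epsilon^3)$. Also, $I_0(q_1)-I_0(q_0)=O(\epsilon^3)$ and $I_1(q_0)=O(\epsilon)$.

For $n=6$, (8) gives $\rho_3=-1$ and $\rho_5=50/21$. By (6), the two targets differ by
$$
\frac{\epsilon^4\omega^4}8(\rho_5+6\rho_3+3\rho_1)+o(\epsilon^4)=-\frac{13\,p^2(1-p)^2}{168\,m^2}+o(m^{-2}).
$$
For every large $N$, one of the two models thus has $|T-Y|\ge N^{-2}/C$. On the grids of Lemma 1, Lemma 2 with the constant function $g=T$ shows that $\operatorname{IMSE}(\hat Y)\to(T-Y)^2$ as $k\to\infty$. Since $h$ and $\Delta$ then tend to zero, the exponent cannot be increased. ∎

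**Proof of Proposition 5:** Put $a=2$ for $\hat Y$ with $n=6$, and $a=1$ in the other cases. Apply Lemmas 3 and 4 to the estimated loss, using the expansion of the mean from Appendix A.2 for $\tilde Y$. The target lies within $Cn_{\rm out}^{-a}$ of the $p$-quantile of the estimated loss. Hence
$$
|T-Y|\le C(n_{\rm in}^{-1}+n_{\rm out}^{-a}).
$$
Lemma 2 now gives (a). It also gives the upper bounds in (b), because $h$ and $\Delta$ tend to zero as $k\to\infty$.

For the lower bounds, use problems that do not depend on $x$, so that $\operatorname{IMSE}\to(T-Y)^2$. First take no inner noise. If $a=2$, the preceding proof supplies a problem with $|T-Y|\ge n_{\rm out}^{-a}/C$. If $a=1$, the uniform loss does so, since its bias coefficient is $B=(1-2p)/3\ne0$.

Next take a standard normal loss with independent standard normal inner errors. The estimated loss has $p$-quantile $\Phi^{-1}(p)\sqrt{1+1/n_{\rm in}}$, so
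$$
|T-Y|\ge n_{\rm in}^{-1}/C-Cn_{\rm out}^{-a}.
$$
The two bounds together give $\sqrt{\mathcal R}\ge(n_{\rm in}^{-1}+n_{\rm out}^{-a})/C$. ∎
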